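# High-Accuracy Markovian Network Equilibrium at Nearly the Cost of Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markovian network equilibrium, every player solves a Markov decision process whose costs are set by congestion. We ask how much more it costs to compute the equilibrium than to solve one such process. Suppose there are $T$ time steps, $S$ states and $A$ actions, each action has at most $\sigma S$ successors, and the slopes of the cost functions lie within a factor $\kappa$ of each other. We give a randomized algorithm that computes the equilibrium with fixed or variable demand in $\tilde O(\sqrt{\kappa\sigma}\,T^2S^2A)$ arithmetic operations. The accuracy enters only through logarithms, and the sizes of the transition probabilities and equilibrium flows do not enter at all. For dense transitions and fixed $T$ and $\kappa$, the bound is nearly linear in the input size. In contrast, we show that the multi-commodity problem is as hard as general linear programming, already with two ending times, $T=A=2$ and $\kappa=1$.

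*Key words:* Wardrop equilibrium, Markov decision process, randomized algorithms

## 1 Introduction

Congestion models for ride-sharing, parking and air traffic must allow an action to have a random outcome. Calderone and Sastry [1] captured this by replacing the shortest path problem in a routing game with a Markov decision process (MDP). Yu, Calderone, Li, Ratliff and Açıkmeşe [2] added a quitting option and heterogeneous ending times. They also proposed to compute the resulting equilibria by repeated dynamic programming instead of general optimization software. For variable demand, their Frank–Wolfe and subgradient methods take $O(1/\epsilon)$ iterations of $O(\sigma TS^2A)$ operations each.

Several methods with inexpensive iterations converge linearly, but their rates depend on the numerical data of the MDP. Variants of the Frank–Wolfe method depend on the pyramidal width of the flow polytope [3,4]. The entropic method of [5] converges geometrically when the equilibrium has full support, at a rate governed by its smallest entry, and can be as slow as $1/k$ otherwise. Euclidean methods for monotone mean field games [6,7] need a projection onto the flow polytope in every iteration, which they treat as a general quadratic program.

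Interior point methods reach high accuracy without such restrictions, but they solve large linear systems. For linear programs of the present dimensions and fixed $T$, the known bounds are $\tilde O(S^2A+S^{2.5})$ [8] and $(SA)^{\omega+o(1)}$ [9,10], where $\omega\le 9/4$ is the matrix multiplication exponent [11]. Neither is known to be nearly linear when there are few actions per state. Almost linear time algorithms for convex network flow [12] cover deterministic transitions only.

These results leave open whether a highly accurate equilibrium can be found at about the cost of dynamic programming. We make the following contributions.

1. We compute the equilibrium with fixed or variable demand in $\tilde O(\sqrt{\kappa\sigma}\,T^2S^2A)$ operations. For dense transitions, this is the cost of $\tilde O(T\sqrt\kappa)$ backward inductions, whatever the numbers of states and actions. The main step is an algorithm for Euclidean projection onto the flow polytope of an MDP.
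2. We show that two ending times suffice to encode any box-constrained least squares problem of the same size. The two extensions in [2] therefore have different complexity, unless dense linear programs can be solved in nearly linear time.

Our algorithm builds on several known ideas. Its elementary move is in the spirit of $\epsilon$-relaxation [13], and it measures progress by the duality gap used in dual coordinate ascent [14]. Sampling single transitions to estimate a change of values appears in [15,16], and refreshing estimates on dyadic time scales is familiar from interior point methods [8]. The outer loops are the accelerated proximal point method [17] and Peaceman–Rachford splitting [18,19]. The new ingredients are a hierarchy of random tolerances and a restart by dynamic programming. The hierarchy avoids a factor $\sqrt A$ that the Euclidean bounds of [16] would incur here. The restart makes the rate independent of the transition probabilities.

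Section 2 collects facts about flows and dynamic programming. Section 3 states the two complexity results, Section 4 develops the algorithm, and Section 5 concludes. All proofs are in the Appendix.

We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$, the last two entrywise. The norm $\|\cdot\|$ is Euclidean, $\|x\|_M^2=\langle x,Mx\rangle$, and $\mathbf 1_s$ is a coordinate vector. We count a real arithmetic operation, a comparison, a uniform random draw and an evaluation of a cost function as one operation each. The notation $\tilde O$ hides a fixed polynomial in the logarithms of the dimensions, of $\kappa$, and of the inverse accuracy and failure probability.

## 2 Preliminaries and background

A *Markovian network* has $n$ nodes arranged in $H$ layers, and $m\ge n$ actions. Action $e$ starts at a node $s(e)$, and at least one action starts at each node. Its transition vector $P_e\in\mathbb R^n_+$ is either zero, in which case $e$ is *terminal*, or a probability vector on at most $q$ nodes in later layers. Here $1\le q\le n$. Let $B\in\mathbb R^{n\times m}$ have columns
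$$b_e=\mathbf 1_{s(e)}-P_e,\qquad\text{so that}\quad\|b_e\|_1\le2,\quad\|b_e\|^2\le2 .$$
Given a supply $p\in\mathbb R_+^n$ with total $\rho>0$, the flow polytope is
$$Y=\{y\in\mathbb R^m_+ : By=p\}.$$
A flow in $Y$ puts at most $\rho$ on the actions of any one layer. Hence $Y$ has diameter at most $2\sqrt H\rho$. We denote the Euclidean projection onto $Y$ by $\Pi$.

For action costs $u\in\mathbb R^m$, backward induction computes in $O(mq)$ operations the values
$$V(u)_s=\min_{e:\,s(e)=s}\big(u_e+\langle P_e,V(u)\rangle\big).$$
Forward induction computes the flow of a policy at the same cost. The dual of projecting $c\in\mathbb R^m$ onto $Y$ is to minimize
$$D(v)=\tfrac12\|(c+B^\top v)_+\|^2-\langle p,v\rangle .$$
The next lemma lets us pass between approximate flows and approximate values.

**Lemma 1.** *Let $y^\star=\Pi(c)$ and $v^\star=V(y^\star-c)$.*

*(a) For every $y\in\mathbb R^m$, $\|V(y-c)-v^\star\|_\infty\le\sqrt H\,\|y-y^\star\|$.*

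*(b) We have $y^\star=(c+B^\top v^\star)_+$, and every $v$ satisfies*
$$\tfrac12\|(c+B^\top v)_+-y^\star\|^2\le D(v)-D(v^\star).$$

*(c) From any $x\ge0$, one forward induction gives $y\in Y$ with $\|y-x\|_1\le H\|Bx-p\|_1$.*

*Proof.* See Appendix A.1.

## 3 Complexity of Markovian network equilibrium

Both games in [2] are played on an MDP with times $t\in[T]$, states $s\in[S]$, actions $a\in[A]$ and transition probabilities $P_{sas'}$. We let $\sigma S$ be the largest number of successors of a pair $(s,a)$. This $\sigma$ is at most the sparsity level of [2], which also counts predecessors.

### 3.1 Variable demand

At time $t$, a mass $p_{ts}\ge0$ of players arrives in state $s$, and $\rho=\sum_{t,s}p_{ts}>0$. A part $z_{ts}$ of this mass quits at once and pays $\psi_{ts}(z_{ts})$. The others play until time $T$. An action used by a mass $y_{tsa}$ costs $\phi_{tsa}(y_{tsa})$. As shown in [2], the Wardrop equilibrium is obtained by solving
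$$
\begin{aligned}
\min_{y,z}\quad&\sum_{t,s,a}\int_0^{y_{tsa}}\phi_{tsa}(x)\,dx+\sum_{t,s}\int_0^{z_{ts}}\psi_{ts}(x)\,dx\\
\text{s.t.}\quad&\sum_a y_{tsa}=p_{ts}-z_{ts}+\sum_{s',a}P_{s'as}\,y_{t-1,s'a},\qquad y\ge0,\quad 0\le z\le p,
\end{aligned}\tag{1}
$$
where $y_{0sa}=0$. Fixed demand means that $z=0$ is imposed.

**Assumption 1.** *There are known constants $0<\lambda\le L$ such that all difference quotients of $\phi_{tsa}$ and $\psi_{ts}$ on $[0,\rho]$ lie in $[\lambda,L]$. We set $\kappa=L/\lambda$.*

The upper bound is the Lipschitz assumption of [2]. The lower bound strengthens their assumption that costs are strictly increasing. Their random test problems have dense transitions, $T=A=10$ and $\kappa\le2$.

**Theorem 1.** *Suppose Assumption 1 holds, let $(y^\star,z^\star)$ solve (1), and let $\epsilon,\delta\in(0,1/2)$. A randomized algorithm using*
$$\tilde O\big(\sqrt{\kappa\sigma}\;T^2S^2A\big)$$
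*operations returns a feasible point $(y,z)$ of (1) such that, with probability at least $1-\delta$,*
$$\|(y,z)-(y^\star,z^\star)\|\le\epsilon\rho .$$
*The same holds for fixed demand and for transition probabilities that depend on time.*

*Proof.* See Appendix A.2.

Theorem 1 allows unreachable states, unused actions and ties between actions. Backward induction on the returned costs gives the equilibrium values within $\sqrt T L\epsilon\rho$ in every state. Accuracy in the objective of (1) costs only further logarithmic factors, because the objective is Lipschitz on the feasible set.

### 3.2 Multi-commodity flow

Now each player has an ending time $\tau\in\mathbb T\subseteq[T]$, and there is no quitting option. Let $Y^\tau$ be the set of fixed-demand flows with horizon $\tau$ and arrivals $p^\tau$. The equilibrium problem of [2] is
$$\min_{y^\tau\in Y^\tau,\ \tau\in\mathbb T}\quad\sum_{t,s,a}\int_0^{\sum_{\tau\ge t}y^\tau_{tsa}}\phi_{tsa}(x)\,dx. \tag{2}$$
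We compare it with the box-constrained least squares problem
$$\min_{x\in[-1,1]^N}\|Qx-\xi\|^2,\qquad Q\in\mathbb R^{N\times N},\ \xi\in\mathbb R^N. \tag{3}$$
After scaling, we may assume that each column of $Q$ has $\ell_1$ norm at most one. A feasible point is *$\epsilon$-optimal* if its objective exceeds the minimum by at most $\epsilon$.

**Theorem 2.** *From (3) one can construct, in time linear in its size, an instance of (2) with*
$$T=A=2,\qquad\mathbb T=\{1,2\},\qquad S=2N+1,$$
*in which every cost function is affine with slope one. Every $\epsilon$-optimal solution of this instance gives an $8\epsilon$-optimal solution of (3) in $O(N)$ operations.*

*Proof.* See Appendix A.3.

With slack variables and bisection on the objective value, problem (3) solves bounded linear programs with $O(N)$ variables and constraints to high accuracy. Extending Theorem 1 to two ending times would therefore solve dense linear programs in $\tilde O(N^2)$ operations, against the best known $N^{\omega+o(1)}$. Theorem 2 is an analogue of the hardness of capacitated two-commodity flow [20,21]. Here no capacities are needed, and two time steps suffice.

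**Remark 1.** The same construction with one ending time and $\kappa=N/\epsilon$ also encodes (3); see Appendix A.3. Replacing $\sqrt\kappa$ in Theorem 1 by a power of $\log\kappa$ would thus have the same consequence for linear programming.

## 4 Efficient algorithms via relaxation

We work on the general network of Section 2. We first solve a penalized projection problem in $\tilde O(mq)$ operations, and then remove the penalty.

### 4.1 Penalization and random tolerances

Let $d_s=\sum_e|b_{es}|$, and let $M$ be the diagonal matrix with entries
$$\mu_s=\frac1q\Big(1+\frac{n\,d_s}{m}\Big),\qquad\text{so that}\quad\mu_s\ge\frac1q,\quad\sum_s\mu_s\le\frac{3n}q. \tag{4}$$
The penalized problem is
$$\min_{y\ge0}\ \Psi(y)=\tfrac12\|y-c\|^2+\tfrac12\|p-By\|_{M^{-1}}^2. \tag{5}$$
We call $v(y)=M^{-1}(p-By)$ the *prices* of $y$. Let $y^\circ$ solve (5), and put $v^\circ=v(y^\circ)$ and $\Psi^\circ=\Psi(y^\circ)$.

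The algorithm stores a flow $y\ge0$ and prices $v$ that approximate $v(y)$. The *reduced cost* of action $e$ and its *violation* are
$$g_e=y_e-c_e-\langle b_e,v\rangle,\qquad \operatorname{viol}(y_e,g_e)=\begin{cases}|g_e|,&y_e>0,\\ (g_e)_-,&y_e=0.\end{cases}$$
If $v=v(y)$, then $y$ is optimal exactly when all violations vanish.

A *move* changes the flow on one action by a small amount and updates the prices along one sampled transition. The difficulty is to find an action worth moving, since tracking all reduced costs accurately is too expensive. We therefore track only a random set of about $n$ actions at the finest tolerance. Successively larger random sets are tracked at coarser tolerances, and the sets are redrawn along a binary tree.

Let $\alpha,\delta\in(0,1/2)$ be the relative accuracy and the failure probability. Set $\Lambda=\lceil C\log(m/(\alpha\delta))\rceil$, where $C$ is a sufficiently large absolute constant. Given an upper bound $G$ on $\Psi(y)-\Psi^\circ$, define
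$$
K=\Big\lceil\log_2\frac mn\Big\rceil,\quad \eta=\Lambda^{-2},\quad \beta_k^2=\frac{2^{-k}G}{n\Lambda^4},\quad h=\frac{\beta_K}{q\Lambda^6},\quad\theta=h\beta_K,\quad J=\Big\lceil\frac{26G}\theta\Big\rceil. \tag{6}
$$
Then $J=O(mq\Lambda^{10})$ and $m\theta\le m\beta_K^2\le\eta G$. Each action has a current tolerance $\beta(e)$. Whenever it examines violations, the algorithm needs estimates $\hat g$ such that
$$|\hat g_e-g_e|\le\beta(e)/4\quad\text{for all }e. \tag{7}$$

> **Algorithm 1** $\;\mathrm{Relax}(R,k)$, for a set $R$ of actions and a depth $k$
>
> 1. If $k<K$, do the following twice and return.
>    - Draw $R'\subseteq R$ by keeping each action independently with probability $1/2$.
>    - Set $\beta(e)\gets\beta_{k+1}$ for $e\in R\setminus R'$, and call $\mathrm{Relax}(R',k+1)$.
> 2. If $k=K$, set $\beta(e)\gets\beta_K$ for $e\in R$, and repeat the following.
>    - Among **all** $m$ actions, choose $e$ maximizing $\operatorname{viol}(y_e,\hat g_e)/\beta(e)$. If this ratio is at most $3/4$, return.
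>    - Set $\Delta=h$ if $\hat g_e<0$, and $\Delta=-\min\{h,y_e\}$ otherwise.
>    - Draw $s'\sim P_e$ and set $\tilde b=\mathbf 1_{s(e)}-\mathbf 1_{s'}$. If $e$ is terminal, set $\tilde b=b_e$.
>    - Update $y_e\gets y_e+\Delta$ and $v\gets v-\Delta M^{-1}\tilde b$.

> **Algorithm 2** Penalized projection
>
> 1. Set $y\gets c_+$ and $G\gets G_0=\frac12\|p-Bc_+\|^2_{M^{-1}}$.
> 2. While $G>\alpha G_0$, run the following *epoch*.
>    - Compute $v\gets v(y)$ exactly.
>    - Call $\mathrm{Relax}([m],0)$, and stop it if it makes $J$ moves.
>    - Set $G\gets(1-\eta)G$.
> 3. Return $y$.

We call an event *unlikely* if its probability is at most $(m\Lambda)^{O(1)}e^{-\Omega(\Lambda)}$. The first lemma says that an epoch makes progress even though most tolerances are coarse at any moment.

**Lemma 2.** *Suppose an epoch starts with $\Psi(y)-\Psi^\circ\le G$. Outside an unlikely event, if (7) holds throughout the epoch, then the epoch makes fewer than $J$ moves and ends with $\Psi(y)-\Psi^\circ\le(1-\eta)G$.*

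*Proof.* See Appendix A.4.

The second lemma says that the estimates are affordable. Prices can move far only when the objective decreases, so that decrease pays for updating the estimates.

**Lemma 3.** *Algorithm 2 can be implemented so that, outside an unlikely event, (7) always holds and each epoch takes $\tilde O(mq)$ operations.*

*Proof.* See Appendix A.5.

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 2 takes $\tilde O(mq)$ operations and returns $y\ge0$ with*
$$\|y-y^\circ\|^2+\|v(y)-v^\circ\|_M^2\le\alpha\,\|p-Bc_+\|_{M^{-1}}^2 .$$

*Proof.* See Appendix A.6.

### 4.2 Projection using dynamic programming restarts

Solving (5) amounts to one proximal step on the dual function $D$. Accelerating these steps does not by itself give a uniform linear rate, because $D$ is almost flat along the values of rarely visited states. Lemma 1(a) removes this obstacle. From time to time we discard the dual iterate and recompute it from the flow by backward induction.

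> **Algorithm 3** Projection of $c$ onto $Y$
>
> 1. Take any $y\in Y$. Set $N=\lceil10\sqrt{3nH/q}\,\rceil$ and $\alpha=(4mqN^2)^{-2}$.
> 2. Repeat the following *round* $\lceil\log_2(6H^{3/2}\sqrt m/\epsilon)\rceil$ times.
>    - Set $x_0=w_0=V(y-c)$.
>    - For $k=1,\dots,N$, set $u_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}w_{k-1}$ and let $\hat y$ be the output of Algorithm 2 on $c+B^\top u_k$. Then set $w_k=w_{k-1}+\frac k2v(\hat y)$ and $x_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}w_k$.
>    - Replace $y$ by the output of Algorithm 2 on $c+B^\top x_N$.
> 3. Make $y$ feasible by Lemma 1(c), and return it.

**Theorem 4.** *For every Markovian network, every $c\in\mathbb R^m$ and all $\epsilon,\delta\in(0,1/2)$, Algorithm 3 can be run in $\tilde O(m\sqrt{qnH})$ operations. It returns $y\in Y$ such that $\|y-\Pi(c)\|\le\epsilon\rho$ with probability at least $1-\delta$.*

*Proof.* See Appendix A.7.

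Theorem 1 follows by applying Theorem 4 a total of $\tilde O(\sqrt\kappa)$ times.

**Remark 2.** Theorem 4 also applies to games without a potential. If a cost map $f:Y\to\mathbb R^m$ is $\lambda$-strongly monotone and $L$-Lipschitz, then $y\mapsto\Pi(y-\lambda L^{-2}f(y))$ contracts distances by the factor $\sqrt{1-\kappa^{-2}}$, and its fixed point is the equilibrium. Hence $\tilde O(\kappa^2)$ projections and evaluations of $f$ suffice.

## 5 Conclusion

For dense transitions and well-conditioned costs, a Markovian network equilibrium with variable demand can be computed to high accuracy at the cost of $\tilde O(T)$ backward inductions. With two ending times, the problem is as hard as linear programming. Our results have limitations. For sparse transitions, the bound exceeds one backward induction by a further factor $\sigma^{-1/2}$, and we do not know whether this factor or the factor $T$ is necessary. The analysis counts real arithmetic operations. Its logarithmic factors are large, and we have not tested the algorithm numerically.

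## A Appendix

For $y\ge0$ and $x\in\mathbb R$, define
$$\ell(y,x)=\tfrac12y^2-yx+\tfrac12x_+^2=\tfrac12(y-x_+)^2+y\,x_- .$$
This function is nonnegative and vanishes exactly when $y=x_+$. Since $(\partial_x\ell)^2=(x_+-y)^2\le2\ell$, the function $\sqrt\ell$ is $1$-Lipschitz in $x$. Put $\ell^\beta(y,x)=\min_{|\zeta|\le\beta}\ell(y,x+\zeta)$. Then $\sqrt{\ell^\beta}$ is also $1$-Lipschitz in $x$, and
$$\sqrt\ell-\beta\le\sqrt{\ell^\beta}\le\sqrt\ell. \tag{A.1}$$

### A.1 Proof of Lemma 1

(a) By backward induction, $\|V(u)-V(u')\|_\infty$ is at most the sum, over the layers, of the largest $|u_e-u'_e|$ in each layer. By the Cauchy–Schwarz inequality, this sum is at most $\sqrt H\|u-u'\|$.

(b) Put $g^\star=y^\star-c-B^\top v^\star$. The definition of $V$ gives $g^\star\ge0$, with equality on at least one action at every node. So some $y\in Y$ has $\langle g^\star,y\rangle=0$. The projection $y^\star$ minimizes $\langle y^\star-c,y\rangle=\langle p,v^\star\rangle+\langle g^\star,y\rangle$ over $Y$, and hence $\langle g^\star,y^\star\rangle=0$. This means $y^\star=(c+B^\top v^\star)_+$.

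Since $By^\star=p$, the sum $\sum_e\ell(y_e^\star,c_e+\langle b_e,v\rangle)$ equals $D(v)$ plus a constant. It vanishes at $v^\star$ and is at least $\frac12\|(c+B^\top v)_+-y^\star\|^2$.

(c) Let $y$ be the flow of the policy that splits the mass at each node in proportion to $x$, and arbitrarily where $x$ has no outflow. Let $a_s$ be the outflow of $y-x$ at node $s$. Then $\|y-x\|_1=\|a\|_1$ and $a=(p-Bx)+Za$, where $Z$ is the transition matrix of the policy. This matrix does not increase $\ell_1$ norms, and $Z^H=0$. Hence $\|a\|_1\le H\|p-Bx\|_1$. ∎

### A.2 Proof of Theorem 1

We use Theorem 4, whose proof is independent of this one.

For each $(t,s)$, create a state node in layer $2t$. Its $A$ actions lead to the state nodes of time $t+1$, or are terminal if $t=T$, and they have costs $\phi_{tsa}$. Also create an entry node in layer $2t-1$ with supply $p_{ts}$ and two actions. One is terminal and has cost $x\mapsto\frac12\psi_{ts}(x)$. The other leads to the state node and has cost $x\mapsto-\frac12\psi_{ts}(p_{ts}-x)$. Here $\phi$ and $\psi$ are extended affinely outside $[0,\rho]$ with slope $\lambda$.

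The two entry actions carry $z_{ts}$ and $p_{ts}-z_{ts}$. Their cost integrals sum to $\int_0^{z_{ts}}\psi_{ts}$ plus a constant. So (1) becomes
$$\min_{y\in Y}\sum_e\int_0^{y_e}f_e(x)\,dx,$$
where every $f_e$ has slopes in $[\lambda/2,L]$, and
$$n=2TS,\qquad m=TS(A+2),\qquad H=2T,\qquad q=\sigma S.$$
Write $y^\star$ for its solution. For fixed demand, omit the entry nodes and put the supply on the state nodes. The construction allows $P$ to depend on $t$.

Let $a=\sqrt{2/(\lambda L)}$, and let $\mathcal R$ be the inverse of $y\mapsto y+af(y)$. The map $\mathcal R$ is nonexpansive. The map $2\mathcal R-I$ sends $y+af(y)$ to $y-af(y)$. In each coordinate its difference quotients have the form $(1-ar)/(1+ar)$ with $r\in[\lambda/2,L]$, so it contracts distances by the factor $1-1/\sqrt{2\kappa}$. Since $2\Pi-I$ is nonexpansive, the same factor applies to
$$x\mapsto(2\Pi-I)(2\mathcal R-I)x .$$
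Its fixed point is $x^\star=y^\star+af(y^\star)$, because optimality gives $\Pi(y^\star-af(y^\star))=y^\star$.

Start from $x=y+af(y)$ with any $y\in Y$, so that $\|x-x^\star\|=O(\sqrt{\kappa H}\rho)$. Evaluate each iteration with error at most $\epsilon\rho/(4\sqrt{2\kappa})$. After $O(\sqrt\kappa\log(\kappa H/\epsilon))$ iterations, $\|x-x^\star\|\le\epsilon\rho/2$. Return a point of $Y$ within $\epsilon\rho/2$ of $\Pi(\mathcal R x)$. It is within $\epsilon\rho$ of $y^\star$.

Throughout, each coordinate of $\mathcal Rx$ has magnitude $O(\sqrt{\kappa H}\rho)$, so bisection evaluates $\mathcal R$ in $\tilde O(m)$ operations. We evaluate $\Pi$ by Theorem 4, dividing $\delta$ among the calls. The total cost is $\tilde O(\sqrt\kappa\,m\sqrt{qnH})=\tilde O(\sqrt{\kappa\sigma}\,T^2S^2A)$. ∎

### A.3 Proof of Theorem 2

Label the actions $a=\pm1$. At time $1$, place one unit of each commodity in every state $i\in[N]$. There are no other arrivals. For $i,j\in[N]$, set
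$$P_{iaj}=(aQ_{ji})_+,\qquad P_{i,a,N+j}=(aQ_{ji})_- ,$$
and send the remaining probability to state $2N+1$. All other states are absorbing. Put $r_j=\sum_i|Q_{ji}|$ and $r_0=N-\sum_jr_j$.

Let $\phi_{tsa}(x)=x-c_{ts}$, where $c_{1s}=1$ for $s\le N$, $c_{1s}=0$ for $s>N$, and
$$c_{2j}=\frac{r_j+\xi_j}4,\qquad c_{2,N+j}=\frac{r_j-\xi_j}4,\qquad c_{2,2N+1}=\frac{r_0}2 .$$
The total flow at each time is fixed, so a common constant may be added to make all costs positive. Up to a constant, the objective of (2) is
$$\tfrac12\sum_{t,s,a}\Big(\sum_{\tau\ge t}y^\tau_{tsa}-c_{ts}\Big)^2. \tag{A.2}$$

The time-1 choices of the players with ending time $2$ can be written as $y^2_{1ia}=(1+ax_i)/2$, where $x$ ranges over $[-1,1]^N$. At time $2$, the states $j$, $N+j$ and $2N+1$ then hold the masses
$$\frac{r_j+(Qx)_j}2,\qquad\frac{r_j-(Qx)_j}2,\qquad r_0 .$$
For fixed $x$, the time-1 terms of (A.2) vanish when the players with ending time $1$ choose $y^1_{1ia}=(1-ax_i)/2$. The time-2 terms are smallest when each mass is split evenly, and they then sum to $\frac18\|Qx-\xi\|^2$. So (A.2) is always at least $\frac18\|Qx-\xi\|^2$, and equality is attainable for every $x$. This proves the theorem.

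For Remark 1, let $\epsilon\le1$, delete the players with ending time $1$, and set $\phi_{1sa}(x)=\epsilon x/N$. The time-1 part of the objective now lies in $[0,\epsilon/2]$. An $\epsilon$-optimal flow therefore gives a $12\epsilon$-optimal solution of (3). ∎

### A.4 Proof of Lemma 2

All implied constants are absolute and independent of $C$. We may thus assume that $\Lambda$ exceeds any fixed constant and that $K+1\le\Lambda$.

**Step 1: the duality gap.** For $y\ge0$, $v,w\in\mathbb R^n$ and $\zeta\in\mathbb R^m$, define
$$\Gamma(y,v;w,\zeta)=\sum_e\ell\big(y_e,c_e+\langle b_e,w\rangle+\zeta_e\big)+\tfrac12\|v-w\|_M^2\ \ge0 .$$
Expanding the squares gives
$$\Gamma(y,v(y);w,0)=\Psi(y)+D(w)+\tfrac12\|w\|_M^2-\tfrac12\|c\|^2 .$$
The optimality condition of (5) is $y^\circ=(c+B^\top v^\circ)_+$, so this expression vanishes at $y=y^\circ$, $w=v^\circ$. It follows that $v^\circ$ minimizes $D+\frac12\|\cdot\|_M^2$, and that
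$$\Psi(y)-\Psi^\circ=\Gamma(y,v(y);v^\circ,0)\le\Gamma(y,v(y);w,0)\quad\text{for all }w. \tag{A.3}$$
The second formula for $\ell$ also gives
$$\Gamma(y,v;v^\circ,0)\ge\tfrac12\|y-y^\circ\|^2+\tfrac12\|v-v^\circ\|_M^2. \tag{A.4}$$

**Step 2: one move.** Let $(y^l,v^l)$ be the state after $l$ moves of the epoch, and write $\Gamma_l(w,\zeta)=\Gamma(y^l,v^l;w,\zeta)$. For the move from time $l$ to time $l+1$, with its $e$, $\Delta$ and $\tilde b$, put
$$\gamma_l=-g_e\Delta,\qquad X_l=\Delta(\tilde b-b_e),\qquad\nu_l=\max\Big\{1,\ \max_{e'}\frac{\operatorname{viol}(y_{e'},g_{e'})}{\beta(e')}\Big\}.$$
By (7), $g_e$ has the sign of $\hat g_e$ and $|g_e|\ge\beta(e)/2$. Also by (7), every ratio in $\nu_l$ is at most $|g_e|/\beta(e)+1/2$. Hence $\nu_l\le2|g_e|/\beta(e)$, that is,
$$\nu_l\,\beta(e)\,|\Delta|\le2\gamma_l. \tag{A.5}$$
Direct expansion gives, for all $w$ and $\zeta$,
$$\Gamma_{l+1}(w,\zeta)-\Gamma_l(w,\zeta)=-\gamma_l-\zeta_e\Delta+\chi_l+\langle w-v^l,X_l\rangle, \tag{A.6}$$
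where
$$0\le\chi_l=\tfrac12\Delta^2\big(1+\|\tilde b\|^2_{M^{-1}}\big)\le\tfrac32qh|\Delta|\le\gamma_l/2 .$$
We define the *work* of a time interval by $W(i,j)=\sum_{l=i}^{j-1}(\gamma_l+\theta)$.

**Step 3: the sampled transitions.** We claim that, outside an unlikely event, all $i<j\le J$ and all $w$ satisfy
$$\Big\|\sum_{l=i}^{j-1}X_l\Big\|_{M^{-1}}\le\eta\sqrt{(j-i)\theta}, \tag{A.7}$$
$$\Big|\sum_{l=i}^{j-1}\langle w-v^l,X_l\rangle\Big|\le\eta\Big(\max_{i\le l\le j}\|w-v^l\|_M^2+(j-i)\theta\Big). \tag{A.8}$$
We use the following inequality [22, Thm. 3.5]. If $k$ martingale differences in a Hilbert space each have norm at most $a$, their sum has norm greater than $a\sqrt{2k\Lambda}$ with probability at most $2e^{-\Lambda}$.

Set $X_l=0$ after the epoch ends. The $X_l$ are martingale differences with $\|X_l\|^2_{M^{-1}}\le2qh^2=2\theta\Lambda^{-6}$. So, outside an unlikely event, the sum in (A.7) has norm at most $a_{ij}=2\Lambda^{-5/2}\sqrt{(j-i)\theta}$ for all $i,j$. This implies (A.7).

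Apply the same inequality to the scalars $\langle v^i-v^l,X_l\rangle$, each replaced by zero when $\|v^i-v^l\|_M>r$. Outside an unlikely event, their sum has absolute value at most $ra_{ij}$, simultaneously for all $i,j$ and all $r=2^k\sqrt\theta$ with $0\le k\le\lceil\log_2J\rceil$.

Now fix $w$ and let $r_w=\max_{i\le l\le j}\|w-v^l\|_M$. A move changes $v$ by at most $\sqrt\theta$ in the $M$-norm. Hence one of the listed radii satisfies $\max_{i\le l\le j}\|v^i-v^l\|_M\le r\le4r_w+\sqrt\theta$. Writing $w-v^l=(w-v^i)+(v^i-v^l)$ bounds the left side of (A.8) by $a_{ij}(5r_w+\sqrt\theta)$. This implies (A.8) for $\Lambda\ge49$.

**Step 4: the total work.** Put $E_j=\Gamma_j(v^\circ,0)$ and $\Sigma_j=\sum_{l<j}\gamma_l$. By (A.3), $E_0\le G$.

A move with $|\Delta|=h$ has $\gamma_l\ge\theta/2$. Any other move empties its action, so the next move on that action has $|\Delta|=h$. Therefore
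$$j\theta\le m\theta+4\Sigma_j\le\eta G+4\Sigma_j. \tag{A.9}$$
Sum (A.6) with $w=v^\circ$ and $\zeta=0$, and apply (A.4), (A.8) and (A.9). For $\eta\le1/16$, this gives
$$E_j+\tfrac14\Sigma_j\le E_0+\eta\big(2\max_{l\le j}E_l+G\big).$$
Taking the maximum over $j$ shows that $E_j\le2G$ at all times. Consequently,
$$E_j+\tfrac14\Sigma_j\le E_0+5\eta G,\qquad j\theta\le25G,\qquad W(0,j)\le31G. \tag{A.10}$$
In particular, the epoch makes fewer than $J$ moves. By (A.4), its flows stay within $2\sqrt G$ of $y^\circ$, and its prices stay in the ball
$$\mathcal B=\{w:\|w-v^\circ\|_M\le2\sqrt G\}.$$

**Step 5: the gap within one call.** Consider a call $U=\mathrm{Relax}(R,k)$, and let $W(U)$ be the work of its time interval. The tolerances outside $R$ do not change during $U$. Let $\beta^U(e)$ equal these tolerances outside $R$, and equal $\beta_K$ on $R$. Define the relaxed gap
$$\Gamma^U_l(w)=\min_{|\zeta_e|\le\beta^U(e)}\Gamma_l(w,\zeta)=\sum_e\ell^{\beta^U(e)}\big(y^l_e,c_e+\langle b_e,w\rangle\big)+\tfrac12\|v^l-w\|_M^2 .$$
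Let $\bar\Gamma^U(w)$ be its maximum over the times $l$ of $U$, endpoints included.

Every move during $U$ uses a tolerance $\beta(e)\ge\beta^U(e)$. For admissible $\zeta$, (A.5) therefore bounds the sum of the first three terms on the right of (A.6) by $3\gamma_l$ in absolute value. Fix a time $i$ of $U$ and take the minimizing $\zeta$ at that time. Summing (A.6) forward or backward and using (A.8) gives
$$\bar\Gamma^U(w)\le\Gamma_i^U(w)+3W(U)+2\eta\,\bar\Gamma^U(w).$$
With $\iota=1+1/\Lambda$, we obtain, for every $w$ and every time $i$ of $U$,
$$\bar\Gamma^U(w)\le\iota\big(\Gamma^U_i(w)+3W(U)\big). \tag{A.11}$$

**Step 6: a child retains about half of the gap.** Let $U'=\mathrm{Relax}(R',k)$ be a child of $U=\mathrm{Relax}(R,k-1)$ that starts at time $i$. We claim that, outside an unlikely event,
$$\Gamma^U_i(w)\le2\iota^3\,\Gamma^{U'}_i(w)+c_1\,2^{-k}\eta G\qquad\text{for all }w\in\mathcal B, \tag{A.12}$$
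where $c_1$ is an absolute constant.

Condition on the history before $R'$ is drawn, and first fix $w$. The two gaps differ only in the terms with $e\in R$. Let $f_e$ be the term of such an action in $\Gamma_i^U(w)$. If $e\in R'$, its term in $\Gamma_i^{U'}(w)$ is also $f_e$. If $f_e>16\beta_k^2$, then by (A.1) that term is at least $f_e/2$, whether or not $e\in R'$.

Let $F$ be the sum of the terms with $f_e\le16\beta_k^2$, and let $F'$ be the part of this sum that lies in $R'$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb E\exp\Big(-\frac{F'}{16\beta_k^2\Lambda}\Big)\le\exp\Big(-\frac{(1-\frac1{2\Lambda})F/2}{16\beta_k^2\Lambda}\Big).$$
By Markov's inequality, $F'\ge(1-\frac1{2\Lambda})F/2-32n\Lambda^2\beta_k^2$ with probability at least $1-e^{-2n\Lambda}$. In that case,
$$\Gamma_i^U(w)\le2\iota\,\Gamma_i^{U'}(w)+O(n\Lambda^2\beta_k^2).$$

We now make this uniform in $w$. By (4), $\mathcal B$ lies in a cube of side $4\sqrt{qG}$. The square roots of both gaps are $3\sqrt m$-Lipschitz in $w$ for the maximum norm. Cover the cube by a grid of spacing $\beta_K/(3\sqrt m)$. The grid has at most $(m\Lambda)^{O(n)}\le e^{n\Lambda}$ points, so the last inequality holds at all of them with probability at least $1-e^{-n\Lambda}$.

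Passing between $w$ and its nearest grid point changes each square root by at most $\beta_K$. Apply $(x+\beta_K)^2\le\iota x^2+(1+\Lambda)\beta_K^2$ once for each gap. Since $n\Lambda^2\beta_k^2=2^{-k}\eta G$, this proves (A.12). There are at most $4m/n$ calls, so (A.12) holds for all of them outside an unlikely event.

**Step 7: induction over the calls.** We claim that every call $U$ of depth $k$ has a point $w\in\mathcal B$ with
$$\bar\Gamma^U(w)\le\iota^{4(K-k)+1}\Big(3(K-k+1)W(U)+c_1(K-k)2^{-k}\eta G\Big). \tag{A.13}$$

At any time $l$, there is a perturbation $\zeta$ with
$$|\zeta_e|=\operatorname{viol}(y_e,g_e)\quad\text{for all }e,\qquad\Gamma_l(v^l,\zeta)=0. \tag{A.14}$$
Indeed, take $\zeta_e=g_e$ if $y_e>0$, and $\zeta_e=-(g_e)_-$ if $y_e=0$.

When a call of depth $K$ returns, (7) shows that every violation is at most $\beta(e)$. Its relaxed gap at its final time and final prices is thus zero, and (A.11) gives (A.13).

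For a call $U$ of smaller depth, choose the child $U'$ with $W(U')\le W(U)/2$, and take the point $w$ given by (A.13) for $U'$. Apply (A.12) at the starting time of $U'$, and then (A.11) for $U$. The factor $2$ in (A.12) cancels the halving of the work and of the additive term. This gives (A.13) for $U$.

Since $\iota^{4K+1}\le e^4$ and $K\eta\le1/\Lambda$, every call $U$ of depth $k$ has a point $w$ with
$$\bar\Gamma^U(w)=O\big(\Lambda W(U)+2^{-k}G/\Lambda\big). \tag{A.15}$$

**Step 8: progress.** Let $j$ be the final time of the epoch, and let $U$ be the root call, for which $\beta^U(e)=\beta_K$ for all $e$. By (A.3), (A.1), (A.15) and (A.9),
$$E_0\le\Gamma_0(w,0)\le2\Gamma_0^U(w)+2m\beta_K^2=O(\Lambda\Sigma_j+G/\Lambda).$$
So either $E_0\le G/2$ or $\Sigma_j=\Omega(G/\Lambda)$.

The exact final prices are $v(y^j)=v^j+M^{-1}\sum_{l<j}X_l$. By (A.7) and (A.10), they are within $5\eta\sqrt G$ of $v^j$ in the $M$-norm. Hence (A.3) and (A.10) give
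$$\Psi(y^j)-\Psi^\circ\le E_j+11\eta G\le E_0-\tfrac14\Sigma_j+16\eta G .$$
Since $\eta=\Lambda^{-2}$ and $\Lambda$ is large, this is at most $(1-\eta)G$ in both cases. ∎

### A.5 Proof of Lemma 3

**Step 1: sampled products.** For a set $I$ of actions, let $d_s(I)=\sum_{e\in I}|b_{es}|$. In $\tilde O(n+q|I|)$ operations, we can build tables that, for each node $s$ with $d_s(I)>0$, draw $e\in I$ with probability $|b_{es}|/d_s(I)$ in logarithmic time.

Suppose we are given the nonzero entries of $x\in\mathbb R^n$ and an accuracy $r>0$. For each such entry, make $N_s=\lceil8d_s(I)x_s^2/r^2\rceil$ draws. For each drawn action $e$, add $\operatorname{sign}(b_{es})\,d_s(I)x_s/N_s$ to its estimate. The resulting estimate of $\langle b_e,x\rangle$ is unbiased. Its variance is at most
$$\sum_{s:N_s>0}\frac{|b_{es}|\,d_s(I)x_s^2}{N_s}\le\frac{r^2}4 .$$
Take the entrywise median of $\Lambda$ independent copies. By Chebyshev's and Hoeffding's inequalities, all errors are at most $r$ outside an unlikely event. We store the result as a sparse list and call it a *sampled product*. Its size and its cost are
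$$\tilde O\Big(1+|\operatorname{supp}x|+r^{-2}\sum_sd_s(I)x_s^2\Big). \tag{A.16}$$

**Step 2: maintaining the estimates.** Let $R_0\supseteq R_1\supseteq\cdots$ be the sets of the calls in progress, and let $v^{(k)}$ be the prices at the start of the call of depth $k$. The *classes* are the sets $R_{k-1}\setminus R_k$, with tolerance $\beta_k$, and the set $R_K$, with tolerance $\beta_K$. On a class with tolerance $\beta_k$, we compute sampled products with accuracy $r=\beta_k/\Lambda^2$. We proceed as follows.

- On entering a call of depth $k$, build the tables of the newly formed classes, and compute $\langle b_e,v^{(k)}\rangle$ exactly on them. On each older class, store a sampled product with $v^{(k)}-v^{(k-1)}$.
- Within a call of depth $K$, split the moves made so far into blocks according to the binary expansion of their number. For each block and each class, store a sampled product with the price change over the block. Each move creates one new block and discards the shorter blocks inside it.
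- On leaving a call, discard what it stored.

The estimate of $\langle b_e,v\rangle$ is its last exact value plus the stored products of its class. There are at most $K+\log_2J+1\le2\Lambda$ such products, so (7) holds if they are all accurate. Each product uses fresh randomness after its input has been determined, and Algorithm 2 forms at most $(m\Lambda)^{O(1)}$ of them. Hence (7) always holds, outside an unlikely event.

We keep the ratios $\operatorname{viol}(y_e,\hat g_e)/\beta(e)$ in a heap. A key changes only when its action is moved, enters a new class, or occurs in a product that is stored or discarded. The heap therefore adds a logarithmic factor to the other costs.

Taking $y=c_+$ and $w=0$ in (A.3) gives $\Psi(c_+)-\Psi^\circ\le G_0$. By Lemma 2 and induction over the at most $\Lambda^3$ epochs, we may now assume that the conclusions of Appendix A.4 hold in every epoch.

**Step 3: the sizes of the classes.** A set $R$ of depth $k$ contains each action independently with probability $2^{-k}\ge n/(2m)$. By Chernoff's bound, outside an unlikely event, all these sets satisfy
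$$|R|=O(\Lambda2^{-k}m),\qquad d_s(R)=O\big(\Lambda2^{-k}(d_s+m/n)\big)=O\big(\Lambda2^{-k}mq\,\mu_s/n\big).$$
There are $2^k$ calls of depth $k$. So the tables and the exact values cost $\tilde O(mq)$ per epoch.

A class with tolerance $\beta_k$ lies in a set of depth $k-1$ or $k$. The factor $2^{-k}$ above thus cancels the one in $\beta_k^2$, and on every class (A.16) becomes
$$\tilde O\Big(1+|\operatorname{supp}x|+\frac{mq}G\|x\|_M^2\Big). \tag{A.17}$$
The supports contribute $\tilde O(n)$ per call and $\tilde O(J)$ per block length, which is $\tilde O(mq)$ in total. It remains to show that the squared norms $\|x\|_M^2$ sum to $\tilde O(G)$ over an epoch.

**Step 4: price changes between calls.** Both $v^{(k-1)}$ and $v^{(k)}$ occur during the call $U$ of depth $k-1$. The relaxed gap contains the term $\frac12\|v^l-w\|_M^2$, so (A.15) gives
$$\|v^{(k)}-v^{(k-1)}\|_M^2\le8\bar\Gamma^U(w)=O\big(\Lambda W(U)+2^{-k}G\big).$$
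By (A.10), these quantities sum to $O(\Lambda G)$ at each depth.

**Step 5: price changes within a call of depth $K$.** We show that all times $i<j$ of such a call satisfy
$$\|v^j-v^i\|_M^2=O\big(\Lambda W(i,j)\big). \tag{A.18}$$

We first bound $\nu_l$. All prices of all epochs are within $2\sqrt{G_0}$ of $v^\circ$ in the $M$-norm, and the first prices have $M$-norm $\sqrt{2G_0}$. Hence $|\langle b_e,v\rangle|\le8\sqrt{qG_0}$ at all times. Similarly, $\|y-c_+\|\le4\sqrt{G_0}$. If $c_e\ge-8\sqrt{qG_0}$, it follows that $|g_e|=O(\sqrt{qG_0})$. Otherwise $g_e$ is always positive, so $y_e$ stays zero and $e$ has no violation. Since $G\ge\alpha G_0$, we conclude that
$$1\le\nu_l\le(m\Lambda/\alpha)^{O(1)}\le e^\Lambda .$$

Cut $[i,j]$ into consecutive pieces. A piece that starts at time $a$ ends at the first later time $l$ with $\nu_l<\nu_a/2$, or at $j$. There are $O(\Lambda)$ pieces.

On a piece $[a,b]$, take $w=v^a$ and the perturbation $\zeta$ of (A.14) at time $a$. By (A.5), every move of the piece satisfies
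$$|\zeta_e\Delta|\le\nu_a\beta(e)|\Delta|\le2\nu_l\beta(e)|\Delta|\le4\gamma_l .$$
Let $r=\max_{a\le l\le b}\|v^l-v^a\|_M$. Since $\Gamma_a(w,\zeta)=0$, equations (A.6) and (A.8) give
$$\tfrac12r^2\le\max_{a\le l\le b}\Gamma_l(w,\zeta)\le4W(a,b)+\eta r^2 .$$
Thus $r^2\le10W(a,b)$. The Cauchy–Schwarz inequality over the pieces proves (A.18).

Blocks of the same length are disjoint. By (A.18) and (A.10), their squared price changes sum to $O(\Lambda G)$ for each length. There are $O(\Lambda)$ lengths, depths and classes, so (A.17) sums to $\tilde O(mq)$ per epoch. ∎

### A.6 Proof of Theorem 3

Initially $\Psi(c_+)-\Psi^\circ\le G_0$, by (A.3) with $w=0$. There are at most $\lceil\eta^{-1}\log(1/\alpha)\rceil\le\Lambda^3$ epochs. For large $C$, the unlikely events of Lemmas 2 and 3 have total probability at most $\delta$. Outside them, the cost is $\tilde O(mq)$ and the output satisfies $\Psi(y)-\Psi^\circ\le\alpha G_0$. Now apply (A.3) and (A.4). ∎

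### A.7 Proof of Theorem 4

Divide $\delta$ equally among the calls of Algorithm 2. If a call exceeds its operation bound, stop and return any flow in $Y$. Assume from now on that every call succeeds.

Let $y^\star$ and $v^\star$ be as in Lemma 1, and define
$$F(u)=\min_v\Big(D(u+v)+\tfrac12\|v\|_M^2\Big).$$
This is the Moreau envelope of $D$ in the $M$ inner product. It is convex, its gradient is $1$-Lipschitz, and its minimum is $F(v^\star)=D(v^\star)$.

Let $(y^\circ,v^\circ)$ belong to problem (5) with $c$ replaced by $c+B^\top u$. By Step 1 of Appendix A.4, $v^\circ$ attains the minimum that defines $F(u)$. Hence $\nabla F(u)=-v^\circ$ and $y^\circ=(c+B^\top(u+v^\circ))_+$. Lemma 1(b) gives
$$\tfrac12\|y^\circ-y^\star\|^2\le F(u)-F(v^\star). \tag{A.19}$$
Since $p=B(c+B^\top v^\star)_+$, $\|B\|^2\le2m$ and $\mu_s\ge1/q$,
$$\|p-B(c+B^\top u)_+\|_{M^{-1}}\le2mq\,\|u-v^\star\|_M .$$
By Theorem 3 and the choice of $\alpha$, Algorithm 2 therefore finds both $y^\circ$ and $v^\circ$, in their respective norms, with error at most
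$$\|u-v^\star\|_M/(2N^2). \tag{A.20}$$

Suppose a round starts with $\|y-y^\star\|\le r$. By Lemma 1(a) and (4),
$$\|w_0-v^\star\|_M\le r_0:=r\sqrt{3nH/q}.$$
Put $a_k=k/2$ and $A_k=k(k+1)/4$, so that $A_k=A_{k-1}+a_k$ and $a_k^2\le A_k$. The algorithm sets $w_k=w_{k-1}-a_k(\nabla F(u_k)+\varepsilon_k)$, where $\varepsilon_k$ is the error bounded by (A.20). Also $x_k-u_k=(a_k/A_k)(w_k-w_{k-1})$. Smoothness and convexity at $u_k$ give
$$A_kF(x_k)\le A_{k-1}F(x_{k-1})+a_kF(v^\star)+a_k\langle\nabla F(u_k),w_k-v^\star\rangle_M+\tfrac12\|w_k-w_{k-1}\|_M^2 .$$
Define $\Phi_k\ge0$ by
$$\Phi_k^2=2A_k\big(F(x_k)-F(v^\star)\big)+\|w_k-v^\star\|_M^2 .$$
Substituting the update of $w_k$ yields $\Phi_k^2\le\Phi_{k-1}^2+k\|\varepsilon_k\|_M\Phi_k$, and hence $\Phi_k\le\Phi_{k-1}+k\|\varepsilon_k\|_M$.

Each $u_k$ is a convex combination of $w_0,\dots,w_{k-1}$. By (A.20) and induction, $\|\varepsilon_k\|_M\le r_0/N^2$ and $\Phi_k\le2r_0$ for all $k\le N$. Therefore
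$$F(x_N)-F(v^\star)\le8r_0^2/N^2,\qquad\|x_N-v^\star\|_M\le2r_0 .$$
By (A.19) and (A.20), the round ends with
$$\|y-y^\star\|\le4r_0/N+r_0/N^2\le r/2 .$$

The first round starts with $r=2\sqrt H\rho$, so the last one ends with error at most $r'=\epsilon\rho/(3H\sqrt m)$. By Lemma 1(c), the final step moves $y$ by at most $H\|B(y-y^\star)\|_1\le2H\sqrt m\,r'$. The output is thus feasible and within $\epsilon\rho$ of $y^\star$.

Since $q\le n$, we have $N=O(\sqrt{nH/q})$. The total cost is $\tilde O(Nmq)=\tilde O(m\sqrt{qnH})$. ∎
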